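# The computational price of privacy-preserving logistic regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Under pure $\epsilon$-differential privacy, logistic regression can be solved by objective perturbation, which is fast, or by the exponential mechanism, which needs less data but takes exponential time. We show that, under average-case hardness assumptions, no algorithm has both advantages. This holds even when the data are separable with a margin, the algorithm may fail with constant probability, and its output may be an arbitrary predictor.

The main step is an unconditional reduction. Any private learner for separable data in $d$ dimensions that uses $n$ examples yields an equally efficient algorithm for learning from linear equations of which a fraction $\tilde\Omega(d/(\epsilon n))$ are corrupted. This is $d$ times what group privacy gives directly. If learning parities with noise is subexponentially hard, it follows that no polynomial-time algorithm comes within polylogarithmic factors of the optimal sample size. If a planted sparse vector is hard to detect, then $d^{4/3-o(1)}$ examples are needed where $\tilde O(d)$ suffice in exponential time. We also obtain a separation between pure and approximate privacy that is due to computation alone.

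## 1 Introduction

Kasiviswanathan *et al.* [19] showed that linear classifiers can be learned privately from few examples, in time exponential in the dimension. Chaudhuri and Monteleoni [10] introduced objective perturbation as an efficient alternative. To come within $\alpha$ of the logistic loss of every vector of norm $W$ in $\mathbf R^d$, their method needs
$$\tilde O\Big(\frac{W^2}{\alpha^2}+\frac{dW}{\alpha\epsilon}\Big)$$
examples (see [11] for the corrected privacy analysis). The exponential mechanism [22], applied to a net of linear predictors clipped at $\pm\log(1/\alpha)$, needs only $\tilde O(d/\alpha^2+d/(\alpha\epsilon))$. The efficient method thus pays an extra factor $W$ for privacy. Since $W$ plays the role of an inverse margin, this factor is often polynomial in $d$.

It is natural to hope that a better algorithm would remove this factor. The problem is convex, and its non-private version is easy. We show that the factor cannot be removed in polynomial time, unless certain average-case problems are easy.

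Figure 1 summarizes the case $W=4\sqrt d$, which is the natural scale for data spread over the unit sphere. In terms of the norm alone, its last row says that $W^{12/5-o(1)}$ examples are needed, although $\tilde O(W^2)$ suffice with either exponential time or approximate privacy. For $W=4d\log d$, our lower bound rises to $d^{4/3-o(1)}$.

| Privacy | Time | Examples, in units of $1/(\alpha\epsilon)$ |
|---|---|---|
| approximate | polynomial | $\tilde O(d)$ suffice [3] |
| pure | exponential | $\tilde O(d)$ suffice [19, 22] |
| pure | polynomial | $\tilde O(d^{3/2})$ suffice [10, 11] |
| pure | polynomial | $d\exp((\log d)^c)$ needed, under Assumption 1 |
| pure | polynomial | $d^{6/5-o(1)}$ needed, under Assumption 3 |

Figure 1: The cost of privacy when $W=4\sqrt d$. Each upper bound has a further term $\tilde O(d/\alpha^2)$.

The proof also explains the factor $W$. We show that a private learner with $n$ examples can be made to tolerate a corrupted fraction of about $d/(\epsilon n)$, although it was only required to work on clean data. For objective perturbation this fraction is about $1/W$, which is what convex relaxation already tolerates. A learner that used substantially fewer examples would outperform convex relaxation on a non-convex problem that does not involve privacy.

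### 1.1 Overview and related work

Given corrupted examples, we embed them at random, add Gaussian noise, and write each label faintly along a secret direction $b$. The result is separable, so the learner must classify it well. An ordinary learner would simply find $b$. On an uncorrupted example, however, the label is already a linear function of the features, so writing it along $b$ merely changes the random embedding. Almost all information about $b$ therefore lies in the few corrupted examples, and pure privacy forbids extracting a $d$-dimensional direction from so few. The classifier must then remain accurate when the written label is erased.

**Private linear prediction.** The lower bounds of [5] for private convex optimization constrain the output to a ball, and do not apply to general predictors. For learning with a margin, [23] and [4] give efficient algorithms under approximate privacy, and exponential-time algorithms with similar guarantees under pure privacy. Our results show that this difference is inherent. For several structured estimation problems, in contrast, such differences have recently been removed [12].

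**Hardness of private learning.** Earlier computational lower bounds use concept classes built from cryptographic primitives [6, 9], or require high confidence. The work closest to ours is of the second kind: Georgiev and Hopkins [16] show that private algorithms with very small failure probability are robust, and deduce computational gaps. See [1, 18] for the converse direction. We need only constant confidence. Our use of group privacy is a variant of the packing argument [6, 17].

**Additional related work.** To build a hard corrupted instance from parities, we adapt Daniely's idea of interpolating a parity on the typical values of a sum [13]; see also [24]. Our other instances come from the planted sparse vector problem [2, 21] and from the moment-matching construction of [14].

## 2 Margins and the $\epsilon$-differential privacy model

An example is a pair $(x,y)$ with $\|x\|\le1$ and $y\in\{-1,1\}$. Logarithms are natural, $C$ denotes an absolute constant, and $\tilde O,\tilde\Omega$ hide logarithmic factors.

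**Privacy Definition.** We use the definition of [15].

**Definition 1** *An algorithm $A$ is $\epsilon$-private if $\Pr[A(S)\in E]\le e^\epsilon\Pr[A(S')\in E]$ for every event $E$ and all databases $S,S'$ that differ in one example.*

For databases that differ in at most $j$ examples, the same inequality holds with $e^{\epsilon j}$. This is called *group privacy*.

**Learning Problems.** A distribution has *margin* $\gamma$ if some unit vector $w$ satisfies $y\,w\cdot x\ge\gamma$ almost surely. The logistic loss of a real-valued function $f$ is $L(f)=\mathbf E\log(1+e^{-yf(x)})$.

**Definition 2** *Consider algorithms that receive $n$ independent examples in $\mathbf R^d$.*

- *A $(d,W,n,\alpha)$-logistic learner outputs, for every distribution, a function $f$ such that $L(f)\le\min_{\|w\|\le W}L(x\mapsto w\cdot x)+\alpha$ with probability at least $0.9$.*
- *A $(d,\gamma,n)$-learner with error $e_0$ outputs, for every distribution with margin $\gamma$, a classifier whose expected error is at most $e_0$.*

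The output need not be linear, and may be randomized. A family of learners, one for each large $d$, is *efficient* if both training and prediction take time polynomial in $d$ and $n$. We count arithmetic operations and Gaussian draws as single steps.

The following definition describes the non-private problem that we reduce from.

**Definition 3** *A distribution $P$ of examples $(z,y)$ is $(B,\rho)$-nearly linear if, for some $u$ with $\|u\|\le B$,*
$$\mathbf E\min\{1,|y-u\cdot z|\}\le\rho .$$

This holds, for instance, when $y=u\cdot z$ except on an arbitrary event of probability $\rho$. The definition implies $\mathbf E|y-u\cdot z|\le(B+1)\rho$. Hence minimizing the absolute loss gives a good classifier when $\rho\ll1/B$. For the related problem of noisy halfspaces with a margin, the polynomial-time methods of [7, 20] improve this threshold only by logarithmic factors.

**Gaussian Facts.** We use three standard inequalities.

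- (G1) The total variation distance between $N(p,s^2I)$ and $N(q,s^2I)$ is at most $\|p-q\|/(2s)$.
- (G2) If $F$ is $\Lambda$-Lipschitz and $\nu\sim N(0,\sigma^2I)$, then $\Pr[F(\nu)>\mathbf EF(\nu)+t]\le e^{-t^2/(2\Lambda^2\sigma^2)}$.
- (G3) $\Pr[\chi^2_m<m/2]\le e^{-m/16}$.

## 3 A Simple Argument

Suppose that an $\epsilon$-private learner fails with probability $p$ on clean data. By group privacy, it fails with probability at most $e^{\epsilon\rho n}p$ once $\rho n$ examples are corrupted. It therefore tolerates $\rho\approx\log(1/p)/(\epsilon n)$. This is the argument of [16].

For constant $p$, this allows only $O(1/\epsilon)$ corrupted examples. Repetition does not help: lowering $p$ to $e^{-d}$ in this way multiplies $\epsilon n$ by about $d$, which cancels the gain. Indeed, a learner is free to give up almost always on the corrupted data. The reduction in the next section avoids this difficulty by presenting the learner with separable data, on which it has to succeed.

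## 4 A New Reduction

Let $A$ be a learner that takes $n$ examples in $\mathbf R^d$. Fix $B\ge1$ and $0<\beta\le1/10$, and set
$$\Lambda=32\sqrt{\log(n/\beta)},\qquad s=\min\Big\{\frac1{\sqrt d},\ \frac{\beta}{\Lambda^2B}\Big\},\qquad \tau=\Lambda s .$$
Let $\Pi(x)=x/\max\{4,\|x\|\}$. The input to the reduction is a sample $(z_1,y_1),\dots,(z_n,y_n)$ from a distribution $P$ of examples in $\mathbf R^k$.

**Algorithm 1:**

1. Draw $G\in\mathbf R^{d\times k}$ and $b\in\mathbf R^d$ with independent $N(0,1/d)$ entries.
2. For each $i$, draw $g_i\sim N(0,I_d)$ and set $x_i=\Pi(Gz_i+\tau y_ib+sg_i)$.
3. Run $A$ on $(x_1,y_1),\dots,(x_n,y_n)$ to obtain a classifier $h$.
4. Output the rule which, given $z$, draws $g\sim N(0,I_d)$ and predicts $h(\Pi(Gz+sg))$.

The term $\tau yb$ is present in training and absent in prediction. The next theorem says that a private learner cannot come to depend on it.

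**Theorem 1** *Suppose that $d\ge\Lambda^4/\beta^2$ and $d\ge\min\{2k,\ \Lambda^4B^2/\beta^2\}$. Let $A$ be an $\epsilon$-private $(d,\tau/16,n)$-learner with error $e_0$. If $P$ is $(B,\rho)$-nearly linear and*
$$\rho\le\frac\beta\Lambda\min\Big\{1,\ \frac{\beta^2d}{8\Lambda^2\epsilon n}\Big\},\tag{1}$$
*then the output of Algorithm 1 has expected error at most $e_0+10\beta$ on $P$.*

We need two lemmas. Let $Q$ denote the distribution of $(x_i,y_i)$ given $G$ and $b$.

**Lemma 1** *Under the hypotheses of Theorem 1, $\mathbf E\,\mathrm{err}_Q(h)\le e_0+\beta$.*

The reason is that the written labels give $Q$ margin $\tau/16$, apart from a negligible event. The calculation is in the appendix.

Let $u$ be as in Definition 3. The following objects are used only in the analysis:
$$M=G+\tau bu^T,\qquad \mu=\frac{\tau Mu}{1+\tau^2\|u\|^2},\qquad F_h(v)=\Pr\big[h(\Pi(Mz-\tau yv+sg))\ne y\big].$$
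In the definition of $F_h$, the matrix $M$ is fixed, $(z,y)\sim P$, and $g\sim N(0,I_d)$. By (G1), $F_h$ is $\Lambda$-Lipschitz for every classifier $h$.

**Lemma 2** *We have $\Lambda\,\mathbf E\|\mu\|\le\beta$. Moreover, for every $M$ and every fixed classifier $h$,*
$$\Pr\big[F_h(b-\mu)>F_h(0)+2\beta\ \big|\ M\big]\le e^{-\beta^2d/(2\Lambda^2)} .$$

PROOF: The rows of $(M,b)$ are independent centered Gaussian vectors. A row of $M$ has covariance $(I+\tau^2uu^T)/d$, and its covariance with the corresponding entry of $b$ is $\tau u/d$. By Gaussian conditioning, $\nu=b-\mu$ is independent of $M$, and
$$\nu\sim N(0,\sigma^2I_d),\qquad \sigma^2=\frac1{d(1+\tau^2\|u\|^2)} .$$
Thus $\mathbf E\|\mu\|^2=1-d\sigma^2\le\tau^2B^2$. The first claim follows, since $\Lambda\tau B=\Lambda^2sB\le\beta$.

Now fix $M$ and $h$. The vector $sg-\tau y\nu$ is independent of $(z,y)$, and has law $N(0,s^2(1+t)I_d)$ with $t=\Lambda^2\sigma^2\le\Lambda^2/d$. Its relative entropy with respect to $N(0,s^2I_d)$ is $\frac d2(t-\log(1+t))\le dt^2/4$. By Pinsker's inequality,
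$$\mathbf E_\nu F_h(\nu)\le F_h(0)+t\sqrt d\le F_h(0)+\beta .$$
The second claim follows from (G2), since $\sigma^2\le1/d$. $\square$

PROOF: (Of Theorem 1) We start from the identity
$$Gz+\tau yb=Mz+\tau(y-u\cdot z)\,b .\tag{2}$$
Let $r(b)=\mathbf E_{(z,y)\sim P}\min\{1,\Lambda\|b\|\,|y-u\cdot z|\}$. Then $r(b)\le(1+\Lambda\|b\|)\rho$, so
$$\mathbf E\,r(b)\le2\Lambda\rho\le2\beta .$$

Fix $G$ and $b$. By (2) and (G1), the pair $(Gz+\tau yb+sg,\ y)$ is within total variation distance $r(b)$ of $(Mz+sg,\ y)$. Subtracting $\tau yb$ from both shows that $(Gz+sg,\ y)$ is within $r(b)$ of $(Mz-\tau yb+sg,\ y)$. Writing $\mathrm{err}$ for the error on $P$ of the output of Algorithm 1, we get
$$F_h(0)\le\mathrm{err}_Q(h)+r(b),\qquad \mathrm{err}\le F_h(b)+r(b).\tag{3}$$

It remains to compare $F_h(b)$ with $F_h(0)$. Let $S$ be the database used in Step 3. Let $S_0$ consist of $n$ independent examples distributed as $(\Pi(Mz+sg),y)$. Given $G$ and $b$, couple $S$ and $S_0$ so that each pair of corresponding examples differs with probability at most $r(b)$. By Markov's inequality, except with probability $\beta$, the databases differ in at most $j=2\Lambda\rho n/\beta$ examples. By (1), $\epsilon j\le\beta^2d/(4\Lambda^2)$.

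Let $\mathcal H$ be the set of classifiers $h'$ with $F_{h'}(b-\mu)>F_{h'}(0)+2\beta$. This set is determined by $G$ and $b$. The conditional law of $S_0$ given $(G,b)$ depends only on $M$. Hence $A(S_0)$ is independent of $b$ given $M$, and Lemma 2 gives
$$\Pr[A(S_0)\in\mathcal H]\le e^{-\beta^2d/(2\Lambda^2)} .$$
Apply group privacy conditionally on $(G,b,S,S_0)$, and then average. This yields
$$\Pr[A(S)\in\mathcal H]\le\beta+e^{\epsilon j}\Pr[A(S_0)\in\mathcal H]\le\beta+e^{-\beta^2d/(4\Lambda^2)}\le2\beta,$$
where the last step uses $\beta^2d\ge\Lambda^4$. Therefore $\mathbf EF_h(b-\mu)\le\mathbf EF_h(0)+4\beta$. The Lipschitz bound and Lemma 2 then give
$$\mathbf EF_h(b)\le\mathbf EF_h(0)+5\beta .$$
Together with (3) and Lemma 1, this shows that $\mathbf E\,\mathrm{err}\le(e_0+\beta)+2\beta+5\beta+2\beta$. $\square$

**Comparison with Objective Perturbation.** At margin $1/\sqrt d$, constant error and $\epsilon=1$, objective perturbation uses $\tilde O(d^{3/2})$ examples. Any polynomial improvement would pass the threshold $\rho\approx1/B$ of Section 2 by a polynomial factor.

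**Corollary 3** *Let $0<\eta<1/2$, and suppose there are efficient $1$-private $(d,1/\sqrt d,d^{3/2-\eta})$-learners with error $0.4$. Then, for large $B$, every $(B,B^{\eta-1})$-nearly linear distribution in $\mathbf R^k$ can be learned to expected error $0.45$ in time polynomial in $k$ and $B$.*

PROOF: Take $\beta=1/200$ and $d=\lceil B^2\log^3B\rceil$. Then $d\ge\Lambda^4B^2/\beta^2$, so $s=1/\sqrt d$ and $\tau/16\ge1/\sqrt d$. The right side of (1) is $\tilde\Omega(B^{2\eta-1})$, and Theorem 1 applies. $\square$

## 5 Lower Bounds for Learning

We apply Theorem 1 to three problems, each of which gives a separate lower bound. An algorithm *distinguishes* two distributions if, for all large problem sizes, it identifies each of them with probability at least $0.9$.

**Parities with Noise.** Choose $T\subseteq\{1,\dots,m\}$ uniformly. A noisy parity sample is $(a,\ e\prod_{i\in T}a_i)$, where $a$ is uniform on $\{-1,1\}^m$ and $e$ is an independent sign that equals $-1$ with probability $1/4$.

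**Assumption 1** *For a given $\theta\in(1/2,1)$, no algorithm with running time $\exp(m^\theta)$ distinguishes a stream of noisy parity samples from a stream of uniform samples.*

The best known algorithm takes time $\exp(O(m/\log m))$ [8], which is consistent with every $\theta<1$.

**Planted Vectors.** Let $\xi$ be a real random variable, and choose a unit vector $v\in\mathbf R^k$ uniformly. A *planted row* is $\xi v+(I-vv^T)g$, with a fresh copy of $\xi$ and a fresh $g\sim N(0,I_k)$. We consider two laws for $\xi$.

- In the *sparse* law, $\xi=0$ with probability $1-\rho$, and otherwise $\xi\sim N(0,1/\rho)$.
- In the *off-center* law, $\xi=\sqrt\rho/2$ with probability $1-\rho$, and otherwise $\xi=\zeta/\sqrt\rho$. Here $\zeta$ is the sum of $N(0,1/4)$ and an independent two-valued variable, chosen so that $\mathbf E\xi=\mathbf E\xi^3=0$ and $\mathbf E\xi^2=1$.

The second law is well defined. The conditions require $\zeta$ to have mean $-(1-\rho)/2$, variance $(3+\rho)/4$ and third moment $-(1-\rho)\rho^2/8$. The two-valued part then has a prescribed variance of at least $1/2$, and a prescribed bounded mean and third moment. These determine it, and its two values are bounded uniformly in $\rho$.

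**Assumption 2** *Fix $0<r<1/2$ and $\eta>0$, and let $\rho=k^{-r}$. For the sparse law, no polynomial-time algorithm distinguishes $N\le(k\rho)^2k^{-\eta}$ planted rows from $N$ standard Gaussian rows.*

**Assumption 3** *The same statement holds for the off-center law.*

Assumption 2 is the conjectured hardness of the planted sparse vector problem. The threshold $N\approx(k\rho)^2$ is due to Mao and Wein [21], who give a spectral algorithm above it and a lower bound for low-degree polynomials below it. Lattice methods pass this threshold when $\xi$ is discrete [25], which is why both laws above have a continuous part.

Assumption 3 is a variant that we introduce here. The following lemma, proved in the appendix by the method of [21], shows that it has the same low-degree evidence as Assumption 2. The lemma is not used in the other proofs.

**Lemma 4** *For either law, let $f$ be a polynomial of degree at most $\Delta$ in $N$ rows, with mean $0$ and variance $1$ on Gaussian rows. If $\rho\ge C\sqrt{\Delta/k}$, then its mean on planted rows satisfies $(\mathbf Ef)^2\le\exp\big(CN\Delta^2/(k\rho)^2\big)-1$.*

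Our main lower bound concerns classification.

**Theorem 2** *In each of the following cases, there is no efficient family of $1$-private $(d,\gamma,n)$-learners with error $0.4$ and $n\le\Gamma$.*

1. *Assumption 1 holds, $\gamma=1/\sqrt d$, and $\Gamma=d\exp((\log d)^c)$ with $0<c<1-\frac1{2\theta}$.*
2. *Assumption 2 holds, $\gamma=1/(d\log d)$, and $\Gamma=d^{4/3-\eta}$ with $\eta>0$.*
3. *Assumption 3 holds, $\gamma=1/\sqrt d$, and $\Gamma=d^{6/5-\eta}$ with $\eta>0$.*

For the first case, we need to turn parities into linear equations over the reals. Given an odd number $R\le m$ of samples $(a_l,c_l)$ and an independent uniform sign $y$, call the string $(a_l,\ yc_l)_{l\le R}$ an *encoding* of $y$.

**Lemma 5** *There is a number $K=\exp(\Theta(R\sqrt m\log m))$ and a map from encodings to unit vectors $z$, computable in time polynomial in $K$, with the following property. For every $T$, if the samples are noisy parity samples, then $(z,y)$ is $(K,2e^{-R/8})$-nearly linear.*

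The proof uses Newton interpolation, and is given in the appendix.

PROOF: (Of Theorem 2) Suppose that such learners exist. We may take $n=\lfloor\Gamma\rfloor$, since extra examples can be ignored, and we may take $\eta$ small. Set $\beta=1/200$, so that $\Lambda=O(\sqrt{\log d})$.

In each case we convert the given samples into examples $(z,y)$ with two properties. In the uniform or Gaussian case, no rule predicts $y$ from $z$ with probability above $0.51$. In the other case, the hypotheses of Theorem 1 hold with probability at least $0.99$ over the secret $T$ or $v$.

These properties give a distinguisher. Run Algorithm 1 on $n$ examples, and test its output on one more. Repeat this $10^4$ times with fresh examples, and accept if more than $53\%$ of the predictions are correct. Given the secret, the trials are independent. When Theorem 1 applies, each succeeds with probability at least $0.55$. By Hoeffding's inequality, the distinguisher errs with probability at most $0.01+e^{-8}$.

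*Case 1.* Let $R$ be an odd integer nearest to $m^{\theta-1/2}/\log^2m$, and use the examples of Lemma 5. For uniform samples, the encoding is independent of $y$.

For noisy parity samples, take $B=K$ and $d=\lceil K^3\rceil$. Then $d\ge\Lambda^4B^2/\beta^2$, so $s=1/\sqrt d$ and $\tau/16\ge\gamma$. Also $\log d=\Theta(m^\theta/\log m)$. Since $c\theta<\theta-1/2$, both $(\log d)^c$ and $\log\Lambda$ are $o(R)$. Hence $\rho=2e^{-R/8}$ satisfies (1). The running time is polynomial in $d$, and so is $\exp(o(m^\theta))$. This contradicts Assumption 1.

*Case 2.* Let $\rho=k^{-1/3}$ and $d=2k$. Given a row $x$, draw a uniform sign $y$, and let $z$ be the projection of $(x+ye_1/100)/(2\sqrt k)$ onto the unit ball. Here $e_1$ is the first coordinate vector. For Gaussian rows, (G1) shows that no rule predicts $y$ with probability above $0.505$.

For planted rows, $|v_1|\ge1/(100\sqrt k)$ with probability at least $0.99$. In that event, $u=200\sqrt k\,v/v_1$ has norm at most $B=2\cdot10^4k$. We have $u\cdot z=y$ whenever $\xi=0$ and the projection is inactive. This fails with probability at most $\rho+e^{-\Omega(k)}\le2\rho$, so the examples are $(B,2\rho)$-nearly linear.

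For large $k$, we have $\tau/16=\beta/(16\Lambda B)\ge\gamma$. Since $d/n\ge d^{\eta-1/3}$, the value $2\rho$ satisfies (1). The distinguisher uses $O(k^{4/3-\eta})$ rows, whereas $(k\rho)^2=k^{4/3}$. This contradicts Assumption 2.

*Case 3.* Let $\rho=k^{-1/4}$ and $d=\lceil k^{5/4}\log^3k\rceil$. Given a row $x$, draw a uniform sign $y$, and let $z$ be the projection of $yx/(2\sqrt k)$ onto the unit ball. For Gaussian rows, $z$ is independent of $y$.

For planted rows, put $B=4\sqrt{k/\rho}$ and $u=Bv$. Then $u\cdot z=y$ whenever $\xi=\sqrt\rho/2$ and the projection is inactive. The examples are again $(B,2\rho)$-nearly linear.

As $B^2=16k^{5/4}$, we have $d\ge\Lambda^4B^2/\beta^2$, and hence $\tau/16\ge\gamma$. For large $k$, $n\le k^{3/2-\eta}$. Thus $d/n\ge k^{\eta-1/4}$, and $2\rho$ satisfies (1). The distinguisher uses $O(k^{3/2-\eta})$ rows, whereas $(k\rho)^2=k^{3/2}$. This contradicts Assumption 3. $\square$

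Standard padding and resampling arguments, given in the appendix, extend the result to logistic regression with general $\alpha$ and $\epsilon$.

**Lemma 6** *Let $\alpha\le1/20$, $\epsilon\le1$ and $n\ge2$. An $\epsilon$-private $(d,W,n,\alpha)$-logistic learner yields, with polynomial overhead, a $1$-private $(d,4/W,n')$-learner with error $0.4$, where $n'=O((\alpha\epsilon n+1)\log n)$.*

**Theorem 3** *Let $\alpha\le1/20$ and $\epsilon\le1$ be at least inverse polynomial in $d$. In each case of Theorem 2, there is no efficient family of $\epsilon$-private $(d,W,n,\alpha)$-logistic learners with $W=4/\gamma$ and*
$$n\le\frac{\Gamma}{\alpha\epsilon}.$$

PROOF: Lemma 6 would give learners that use $O(\Gamma\log d)$ examples. This contradicts Theorem 2, applied with a slightly larger $c$ or a slightly smaller $\eta$. $\square$

## 6 Conclusion

We have shown that, under any one of three hardness assumptions, logistic regression with pure privacy needs more data in polynomial time than it does in exponential time. In cases 1 and 3, approximate privacy attains the smaller sample size efficiently. The cause is that a purely private learner must be able to disregard a small set of examples that together determine a high-dimensional direction. This can be computationally hard even when all the examples are consistent with one separator.

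Our bounds do not determine the exact price. At margin $\gamma$ and dimension $1/\gamma^2$, the polynomial-time sample size lies between $\gamma^{-12/5+o(1)}$, under Assumption 3, and $\tilde O(\gamma^{-3})$. By Corollary 3, lowering the upper exponent requires a polynomial improvement on convex relaxation for corrupted linear equations. Assumption 1 gives a gap that is larger than polylogarithmic but smaller than polynomial, and it remains open to derive a polynomial gap from a standard cryptographic assumption.

## Appendix

We give here the proofs of Lemmas 1, 4, 5 and 6.

PROOF: (Of Lemma 1) Let $X=Gz+\tau yb+sg$. If $d\ge2k$, let $b'$ be the component of $b$ orthogonal to the columns of $G$. Otherwise $d\ge\Lambda^4B^2/\beta^2$, so $s=1/\sqrt d$, and we let $b'=b$. Put $w=b'/\|b'\|$. We bound three failure probabilities, each over $G$, $b$ and one example.

First, $\tau\le\Lambda/\sqrt d\le1$. Given $(z,y)$, the vector $X$ therefore has independent centered Gaussian coordinates of variance at most $3/d$. By (G2), $\Pr[\|X\|>4]\le e^{-d/2}$.

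Second, $d\|b'\|^2$ is chi-squared with at least $d/2$ degrees of freedom. By (G3), $\Pr[\|b'\|<1/2]\le e^{-d/32}$.

Third, $y\,w\cdot X=\tau\|b'\|+y\,w\cdot(Gz+sg)$. In the first case $w\cdot Gz=0$, and in the second case $w$ is independent of $G$. In both cases, given $(z,y)$, the last term is a centered Gaussian of variance at most $2s^2$. It falls below $-\tau/4$ with probability at most $e^{-\Lambda^2/64}=(\beta/n)^{16}$.

Outside these three events, $y\,w\cdot\Pi(X)\ge\tau/16$. Let $p(G,b)$ be the probability under $Q$ that this inequality fails. Since $d\ge\Lambda^2$, we have $\mathbf E\,p(G,b)\le3(\beta/n)^{16}$.

Conditioning $Q$ on the inequality gives a distribution with margin $\tau/16$, to which the guarantee of $A$ applies. The conditioning changes the joint law of $n$ training examples and one test example by at most $(n+1)p(G,b)$ in total variation. The expected error given $(G,b)$ is thus at most $e_0+(n+1)p(G,b)$, a bound that is trivial when $p(G,b)=1$. Finally, $3(n+1)(\beta/n)^{16}\le\beta$. $\square$

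PROOF: (Of Lemma 4) Let $H_t$ be the orthonormal Hermite polynomials, and put $\lambda_t=\mathbf EH_t(\xi)$. For both laws, $\lambda_0=1$ and $\lambda_1=\lambda_2=\lambda_3=0$. Also $\mathbf E|\xi|^t\le1+\rho(Ct/\rho)^{t/2}$. Recall that $H_t(x)=\mathbf E(x+iZ)^t/\sqrt{t!}$ for $Z\sim N(0,1)$. Together with $t!\ge(t/e)^t$, this gives
$$\lambda_t^2\le\rho^2(C_1/\rho)^t\qquad(t\ge4)$$
for an absolute constant $C_1$.

For fixed $v$, the mean of $f$ on planted rows equals its Gaussian inner product with
$$\Phi_v=\sum_{t_1+\dots+t_N\le\Delta}\ \prod_{i=1}^N\lambda_{t_i}H_{t_i}(v\cdot x_i).$$
By Cauchy–Schwarz, $(\mathbf Ef)^2\le\|\mathbf E_v\Phi_v\|^2-1$. The Gaussian inner product of $H_t(v\cdot x)$ and $H_{t'}(v'\cdot x)$ is $(v\cdot v')^t$ if $t=t'$, and is zero otherwise. For independent uniform unit vectors and $t\le\Delta$, we have $0\le\mathbf E(v\cdot v')^t\le(\Delta/k)^{t/2}$. Therefore
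$$\|\mathbf E_v\Phi_v\|^2\le\Big(1+\rho^2\sum_{t\ge4}\big(C_1\sqrt{\Delta/k}\,/\rho\big)^t\Big)^N\le\exp\Big(\frac{2C_1^4N\Delta^2}{k^2\rho^2}\Big),$$
provided that $\rho\ge2C_1\sqrt{\Delta/k}$. $\square$

PROOF: (Of Lemma 5) Put $t_l=\sum_{i\in T}a_{l,i}$ and $\sigma_l=yc_l$. The parity $\prod_{i\in T}a_{l,i}$ is a function $\chi(t_l)$. Extend $\chi$ arbitrarily to a sign-valued function on $\{-m,\dots,m\}$, and let
$$f_\sigma(t)=\mathrm{Majority}\big(\sigma_1\chi(t_1),\dots,\sigma_R\chi(t_R)\big).$$
By Hoeffding's inequality, $f_\sigma(t)=y$ except with probability $e^{-R/8}$. The quantity $\sum_l|t_l|$ is the maximum of $2^R$ sums, each of at most $Rm$ independent uniform signs. Hence
$$\Pr\Big[\sum_l|t_l|>2R\sqrt m\Big]\le2^Re^{-2R}\le e^{-R}.$$

List the integers in $[-m,m]$ as $x_0,x_1,x_2,\ldots=0,1,-1,2,-2,\dots$, and let $\omega_j(t)=\prod_{i<j}(t-x_i)$. Newton interpolation in each coordinate gives, on the whole grid,
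$$f_\sigma(t)=\sum_{j_1,\dots,j_R}c_{\sigma,j}\prod_{l=1}^R\omega_{j_l}(t_l).$$
A divided difference of order $j$ on integer nodes is a combination of $j+1$ function values, with coefficients of absolute value at most $1$. So $|c_{\sigma,j}|\le2^{j_1+\dots+j_R}$.

On the grid, $\omega_j(t)=0$ whenever $j>2|t|$. Let $p_\sigma$ be the sum of the terms with $j_1+\dots+j_R\le\Delta$, where $\Delta=\lceil4R\sqrt m\rceil$. Then $p_\sigma(t)=f_\sigma(t)$ whenever $\sum_l|t_l|\le2R\sqrt m$. It follows that
$$q=\sum_{\sigma'\in\{-1,1\}^R}p_{\sigma'}(t)\prod_{l=1}^R\frac{1+\sigma'_l\sigma_l}2$$
equals $y$ except with probability $2e^{-R/8}$.

View $q$ as a multilinear polynomial in the $R(m+1)$ bits of the encoding. Its degree is at most $\Delta+R$. Each $p_{\sigma'}$ has at most $2^{\Delta+R}$ terms, and the absolute coefficients of each factor $t_l-x_i$ sum to at most $2m$. The absolute coefficients of $q$ therefore sum to at most $2^{\Delta+2R}(4m)^\Delta$.

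Let $k=\exp(O(\Delta\log m))$ be the number of multilinear monomials of degree at most $\Delta+R$. Let $z$ be the vector of their values, divided by $\sqrt k$. This map does not depend on $T$, and $\|z\|=1$. Then $q=u\cdot z$ with $\|u\|\le\exp(O(\Delta\log m))$, as required. $\square$

PROOF: (Of Lemma 6) We first remove the dependence on $\alpha$. Let $Q$ have margin $4/W$. Consider the mixture that draws from $Q$ with probability $20\alpha$, and otherwise returns $x=0$ with a uniform label. On the second component, every predictor has loss at least $\log2$, and every linear predictor has loss exactly $\log2$. On $Q$, some vector of norm $W$ has loss at most $e^{-4}$.

Run the logistic learner on this mixture. With probability at least $0.9$, its output has loss at most $e^{-4}+1/20$ on $Q$. The sign of the output then has error at most $(e^{-4}+1/20)/\log2<0.1$ on $Q$.

To simulate the mixture, first choose the positions that receive examples from $Q$. If there are more than $n_1=\lceil400\alpha n\rceil$ of them, output a fixed classifier. This happens with probability at most $0.05$, independently of the data. We obtain an $\epsilon$-private $(d,4/W,n_1)$-learner $A_1$ with error $0.25$.

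We next remove the dependence on $\epsilon$. If $\epsilon\ge1/(100\log_2(100n_1))$, then $A_1$ already satisfies the lemma. Otherwise, take $n'=\lceil600\epsilon n_1\rceil\le n_1$ examples, and run $A_1$ on $n_1$ independent draws from their empirical distribution. Output a fixed classifier instead if some index is drawn more than $j=1/(100\epsilon)$ times.

Each index is drawn at most $j/6$ times in expectation. By the Chernoff bound, the fixed classifier is used with probability at most $n'2^{-j}\le0.01$. The empirical distribution also has margin $4/W$, so the expected empirical error is at most $0.26$.

By group privacy, the new learner is $0.01$-private. Replacing any one input example by an independent copy shows that its expected error on $Q$ is at most $e^{0.01}$ times its expected empirical error. This is less than $0.4$. $\square$
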